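# Approximating $\ell_{p,0}$ regularized least squares via diagonal dominance and application to Optimal Scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting groups of variables by $\ell_{p,0}$ regularization is NP-hard, and the usual guarantees for efficient methods deteriorate with the condition number of the design. In this paper, we show that for quadratic losses the condition number can be replaced by the spectral distance $\kappa$ from the Gram matrix to the cone of scaled diagonally dominant matrices. On this cone, a polynomial-time algorithm loses nothing on the loss and a factor 2 on the penalty, for all group sizes and however ill-conditioned the matrix is. The factor 2 is optimal if the Unique Games Conjecture holds and P $\ne$ NP. Given a matrix of the cone at distance $\kappa$, we obtain the factor $9\kappa$. For high-dimensional Gaussian designs with a known covariance at bounded distance from the cone, this yields the usual group-sparse prediction rate without a restricted eigenvalue condition. As an application, we prove that optimal scoring with a Stieltjes Gram matrix is polynomially solvable for two classes and NP-hard for three.

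*Keywords:* Group variable selection, $\ell_{p,0}$ regularization, Diagonal dominance, Submodularity, Approximation algorithm, Optimal scoring

## 1. Introduction

In many regression and classification problems, variables enter the model in groups. The most direct way to obtain a small model is then to charge a fixed price for each group used. Let $x\in\mathbb R^d$ be split into disjoint groups $x^1,\dots,x^J$, and let $\|x\|_{p,0}$ be the number of indices $j$ with $\|x^j\|_p\neq0$. We consider

$$\min_{x\in\mathbb R^d}\left\{F(x):=f(x)+\lambda\|x\|_{p,0}\right\},\qquad f(x)=x^TQx-2b^Tx+f(0),\tag{1}$$

where $\lambda>0$ and $f$ is bounded below. We call the symmetric matrix $Q\succeq 0$ the matrix of $f$. Adding a constant if necessary, we assume $f\ge0$.

Phan & Le Thi (2019) proved that, on a compact polyhedron, (1) is equivalent to its Capped-$\ell_1$ approximation with a large parameter. They also designed DC (Difference of Convex functions) algorithms that reach critical points of the approximation. This leaves open how close to the global minimum an efficient method can get. We say that $\hat x$ has *ratio* $c\ge1$ if

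$$f(\hat x)+\lambda\|\hat x\|_{p,0}\le f(x)+c\lambda\|x\|_{p,0}\quad\forall x\in\mathbb R^d.\tag{2}$$

This implies $F(\hat x)\le c\min F$. It is stronger, because the loss keeps the coefficient 1.

For a symmetric matrix $H$, let $\langle H\rangle$ have the diagonal entries $H_{ii}$ and the off-diagonal entries $-|H_{ij}|$. We define

$$\mathcal D=\{H:\langle H\rangle\succeq0\},\qquad \kappa(Q)=\inf\{\kappa\ge1: H\preceq Q\preceq\kappa H\text{ for some }H\in\mathcal D\}.$$

The cone $\mathcal D$ consists of the scaled diagonally dominant matrices with nonnegative diagonal. Equivalently, its elements are the sums of matrices $aa^T$ in which $a$ has at most two nonzero entries (Boman et al., 2005). Since $\mathcal D$ contains the nonnegative diagonal matrices, $\kappa(Q)$ is at most the condition number of $Q$ under any rescaling of the variables. It can be arbitrarily smaller, as in the first two of the following settings.

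*Sparse smoothing on a graph:* Vector signals $W_{i:}$ are fitted with the loss $\sum_i\|W_{i:}-Y_{i:}\|_2^2+\sum_{i<j}\omega_{ij}\|W_{i:}-W_{j:}\|_2^2$, where $\omega_{ij}\ge0$. Its matrix is *Stieltjes*, that is, positive definite with nonpositive off-diagonal entries. Hence $\kappa(Q)=1$ for every graph and all weights.

*Features that share sources:* Suppose that the features are linear combinations of latent sources, and that each source enters at most two features. Their covariance is $\Omega=D^T\Lambda D$, where $\Lambda$ is the covariance of the sources and $D^TD\in\mathcal D$. Thus $\kappa(\Omega)$ is at most the condition number of $\Lambda$, whatever the loadings $D$ are.

*Multi-response regression and optimal scoring:* The loss $\|Y-XW\|_F^2$ with $L$ responses has the matrix $I_L\otimes X^TX$. Its distance to $\mathcal D$ is at most $\kappa(X^TX)$ for every $L$.

Earlier works follow three directions. The first solves (1) by mixed integer programming, without a polynomial bound on the running time (Hazimeh et al., 2023).

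The second gives efficient methods whose guarantees depend on a condition number, possibly restricted to sparse vectors (Shalev-Shwartz et al., 2010; El Halabi & Jegelka, 2020). For individual variables under a cardinality constraint, Axiotis & Sviridenko (2021) relax the sparsity by a factor linear in the restricted condition number. Lin et al. (2026) exclude every smaller power under a small-set expansion hypothesis. Some ill-conditioned designs can be handled when the precision matrix has small treewidth (Kelner et al., 2021), when there are few outlying eigenvalues (Kelner et al., 2023), or when the support is random (Chandrasekaran et al., 2025).

The third direction is the closest to ours. For a Stieltjes matrix and groups of size one, (1) reduces to submodular minimization. This was shown by Atamtürk & Gómez (2018) when the entries of $b$ have one sign, and by Han et al. (2022) for all $b$. To our knowledge, no ratio independent of the conditioning was known for general groups with a Stieltjes matrix, or for individual variables on the whole cone $\mathcal D$.

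Our contributions are as follows.

Firstly, we obtain ratio 2 in polynomial time for every $Q\in\mathcal D$ and every group structure (Theorem 1). The same computation discards groups without changing the optimal value of (1).

Secondly, given $H\in\mathcal D$ with $H\preceq Q\preceq\kappa H$, we obtain ratio $9\kappa$ (Theorem 2). When there are more variables than observations, $\kappa(Q)$ is typically infinite. For Gaussian designs whose covariance $\Omega$ is known, we show that a bound on $\kappa(\Omega)$ suffices for prediction (Theorem 3).

Thirdly, we prove two converses, assuming P $\neq$ NP. Under the Unique Games Conjecture, ratio 2 is optimal already for Stieltjes matrices (Theorem 4). For losses assembled from a fixed quadratic form $\Gamma$, a constant ratio is attainable if and only if $\kappa(\Gamma)<\infty$ (Theorem 5).

Finally, for several responses sharing one Stieltjes matrix, we classify the exact complexity by the directions allowed for the rows of the linear term (Theorem 6). This separates two-class from three-class optimal scoring.

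Section 2 introduces a lifted problem and relates it to (1). Section 3 develops the methods for general designs, and Section 4 proves the converses. Optimal scoring is treated in Section 5, and Section 6 concludes.

We write $\|x\|_H^2=x^THx$, and $\|W\|_H^2=\operatorname{tr}(W^THW)$ for matrices. The operations $|x|$ and $x_+$ act on each entry. For a set $S$ of groups, $f_S$ is the minimum of $f$ over the vectors that vanish outside $S$. Running times refer to rational input; the inequalities hold for real input as well.

## 2. The lifted problem and the link with the original problem

We use two classical facts. A rational convex quadratic program that is feasible and bounded below can be solved exactly in polynomial time (Kozlov et al., 1980). A submodular set function with rational values computable in polynomial time can be minimized in polynomial time (Grötschel et al., 1988).

The following lemma is the group form of the sign-splitting argument of Han et al. (2022).

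**Lemma 1.** *Let $g$ be a convex quadratic function, bounded below, whose matrix has nonpositive off-diagonal entries. For $\mu>0$ and sets $A,B$ of groups, put*

$$\Phi(A,B)=\min\{g(w): w^j\le0\ \forall j\notin A,\ \ w^j\ge0\ \forall j\notin B\}+\mu(|A|+|B|).$$

*Then*

$$\Phi(A\cup A',B\cap B')+\Phi(A\cap A',B\cup B')\le\Phi(A,B)+\Phi(A',B').\tag{3}$$

*Moreover, $\Phi$ and the function $g(w)+\mu\|w_+\|_{p,0}+\mu\|(-w)_+\|_{p,0}$ have the same minimum, and both can be minimized in polynomial time.*

*Proof.* Let $w$ and $w'$ attain the minima for $(A,B)$ and $(A',B')$. Their entrywise maximum $\overline w$ is feasible for $(A\cup A',B\cap B')$. Their entrywise minimum $\underline w$ is feasible for $(A\cap A',B\cup B')$.

Each term of $g$ in a single variable has the same sum on $(\overline w,\underline w)$ as on $(w,w')$. For the other terms, whose coefficients are nonpositive, we have

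$$\overline w_i\overline w_l+\underline w_i\underline w_l\ge w_iw_l+w'_iw'_l.$$

Hence $g(\overline w)+g(\underline w)\le g(w)+g(w')$, which gives (3). Thus $\Phi$ is submodular in the pair formed by $A$ and the complement of $B$. Each of its values is given by a convex quadratic program, so it can be minimized in polynomial time.

For fixed $w$, the smallest feasible $A$ and $B$ have sizes $\|w_+\|_{p,0}$ and $\|(-w)_+\|_{p,0}$. This proves the remaining assertions. □

For groups of size one, $\|w_+\|_{p,0}+\|(-w)_+\|_{p,0}=\|w\|_{p,0}$, and Lemma 1 solves (1) exactly for Stieltjes matrices. To treat arbitrary groups and all of $\mathcal D$, we introduce $z\in\mathbb R^d$ and the lifted problem

$$\min_{x,z}\left\{f(x)+z^T\langle Q\rangle z+\frac\lambda2\big\|(|x|+z)_+\big\|_{p,0}+\frac\lambda2\big\|(|x|-z)_+\big\|_{p,0}\right\}.\tag{4}$$

Fixing $z=0$ gives back (1).

**Theorem 1.** *Let $Q\in\mathcal D$. In polynomial time one can solve (4) and compute sets of groups $S^-\subseteq S^+$ with the following properties.*

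*a) $f_{S^+}+\frac\lambda2|S^+|\le\min F$.*

*b) The function $S\mapsto f_S+\lambda|S|$ has a minimizer with $S^-\subseteq S\subseteq S^+$.*

*c) If (1) with the parameter $\lambda/4$ has a solution with $k$ nonzero groups, then $|S^+|\le3k$. Hence (1) can be solved exactly with at most $8^k$ further least squares fits.*

*In particular, a point with ratio 2 can be computed in polynomial time.*

*Proof.* Put $u=z+x$, $v=z-x$ and $w=(u,v)$, with groups $w^j=(u^j,v^j)$. As a function of $w$, $g=f(x)+z^T\langle Q\rangle z$ is convex and nonnegative. Its matrix is

$$\frac14\begin{pmatrix}\langle Q\rangle+Q&\langle Q\rangle-Q\\ \langle Q\rangle-Q&\langle Q\rangle+Q\end{pmatrix},$$

whose off-diagonal entries are all nonpositive. Also $\max(u_i,v_i)=|x_i|+z_i$ and $\max(-u_i,-v_i)=|x_i|-z_i$. Therefore Lemma 1 with $\mu=\lambda/2$ solves (4).

The change $z\mapsto-z$ preserves $g$ and sends $(u,v)$ to $(-v,-u)$. Hence $\Phi(A,B)=\Phi(B,A)$. When $A=B=S$, the constraints only say that $x$ and $z$ vanish outside $S$. Since $\langle Q\rangle\succeq0$, the choice $z=0$ is then optimal, and

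$$\Phi(S,S)=f_S+\lambda|S|.\tag{5}$$

We will use the following consequence of (3): if $(A',B')$ minimizes $\Phi$, then each term on the left of (3) is at most $\Phi(A,B)$.

Take a minimizer $(A,B)$ and set $S^+=A\cup B$ and $S^-=A\cap B$. As $(B,A)$ is also a minimizer, so are $(S^+,S^-)$ and $(S^-,S^+)$.

a) Every point feasible for $(S^+,S^-)$ vanishes outside $S^+$. Thus $f_{S^+}+\frac\lambda2|S^+|\le\Phi(S^+,S^-)$. By (5), this is at most $\min F$.

b) Let $S$ be any set of groups, and put $S'=(S\cap S^+)\cup S^-=(S\cup S^-)\cap S^+$. Using first the minimizer $(S^+,S^-)$ and then the minimizer $(S^-,S^+)$, we obtain

$$\Phi(S,S)\ge\Phi(S\cap S^+,S\cup S^-)\ge\Phi(S',S').$$

The claim follows from (5).

c) Let $S$ be the support of the given solution. By a) and by the optimality of $S$,

$$f_{S^+}+\tfrac\lambda2|S^+|\le f_S+\lambda k,\qquad f_S+\tfrac\lambda4k\le f_{S^+}+\tfrac\lambda4|S^+|.$$

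Adding these inequalities gives $|S^+|\le3k$. By b), it suffices to examine the subsets of $S^+$.

Finally, apply a) with $2\lambda$ in place of $\lambda$. A minimizer of $f$ on the resulting set $S^+$ satisfies (2) with $c=2$. □

**Remark 1.** Doubling the variables to remove signs goes back to Hochbaum et al. (1993) for integer programs and to Gremban (1996) for linear systems. Part b) is an analogue of the persistency theorems of Nemhauser & Trotter (1975) and Hammer et al. (1984).

**Remark 2.** Critical points of the Capped-$\ell_1$ problem have no such guarantee. Take two groups of size one and $f(x)=(x_1-x_2)^2+(\varepsilon x_1+\varepsilon x_2-1)^2$, so that $Q\in\mathcal D$. Let $\alpha$ be the Capped-$\ell_1$ parameter. If $0<2\varepsilon\le\lambda\alpha$, both schemes of Phan & Le Thi (2019), started at zero, stay there. Yet $F(0)=1$ and $\min F\le2\lambda$.

## 3. Solution methods for general designs

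### 3.1. Matrices at finite distance from the cone

Suppose that $H\in\mathcal D$ and $H\preceq Q\preceq\kappa H$ with $\kappa\ge1$. As in a DC algorithm, we repeatedly replace the loss by a simpler majorant. Here the majorant has the matrix $H$, so that Theorem 1 applies to it.

We represent the iterate as an average of $r=\lceil3\kappa\rceil$ sparse vectors $\xi_1,\dots,\xi_r$. This is suggested by Maurey's averaging argument (see Shalev-Shwartz et al., 2010).

**Algorithm 1**

**Initialization:** Set $\xi_1=\dots=\xi_r=0$. Throughout, $\bar x=\frac1r\sum_i\xi_i$.

**Repeat** $\lceil2r\ln(1+f(0)/\lambda)\rceil$ times:

1. For each $i$, compute by Theorem 1 a point $w_i$ with ratio 2 for the parameter $r\lambda$ and the loss
$$q_i(w)=\langle\nabla f(\bar x),w-\xi_i\rangle+\tfrac13\|w-\xi_i\|_H^2+\tfrac23\left(\|w-\bar x\|_H^2-\|\xi_i-\bar x\|_H^2\right).$$
2. Choose $i$ minimizing $\Delta_i=q_i(w_i)+r\lambda(\|w_i\|_{p,0}-\|\xi_i\|_{p,0})$, and replace $\xi_i$ by $w_i$.

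**Output:** Among all the averages $\bar x$, including the first and the last, one with the smallest value of $F$.

**Theorem 2.** *Given $H\in\mathcal D$ and $\kappa\ge1$ with $H\preceq Q\preceq\kappa H$, a point with ratio $9\kappa$ for (1) can be computed in polynomial time.*

*Proof.* If $\kappa\ge J$, the better of $0$ and an unconstrained minimizer of $f$ has ratio $J$. Otherwise we run Algorithm 1. Each $q_i$ has the matrix $H$. It is bounded below, because $\nabla f(\bar x)$ lies in the range of $Q$, which equals the range of $H$.

Define

$$V=\frac1r\sum_i\|\xi_i-\bar x\|_H^2,\qquad \tilde F=f(\bar x)+\lambda\sum_i\|\xi_i\|_{p,0},\qquad\Psi=\tilde F+\tfrac23V.$$

Then $F(\bar x)\le\tilde F\le\Psi$. Replacing $\xi_i$ by $w_i$ changes $rf(\bar x)$ by

$$\langle\nabla f(\bar x),w_i-\xi_i\rangle+\tfrac1r\|w_i-\xi_i\|_Q^2\le\langle\nabla f(\bar x),w_i-\xi_i\rangle+\tfrac13\|w_i-\xi_i\|_H^2.$$

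It changes $rV$ by at most $\|w_i-\bar x\|_H^2-\|\xi_i-\bar x\|_H^2$, since the new average minimizes the new sum of squared distances. Hence the new value $\Psi'$ satisfies $r(\Psi'-\Psi)\le\min_i\Delta_i$.

For every $x$, the identity $\frac1r\sum_i\|x-\xi_i\|_H^2=\|x-\bar x\|_H^2+V$ and the inequality $H\preceq Q$ give

$$\frac1r\sum_iq_i(x)=\langle\nabla f(\bar x),x-\bar x\rangle+\|x-\bar x\|_H^2-\tfrac13V\le f(x)-f(\bar x)-\tfrac13V.$$

By Step 1, $\Delta_i\le q_i(x)+2r\lambda\|x\|_{p,0}-r\lambda\|\xi_i\|_{p,0}$. Let $M=\min_x\{f(x)+2r\lambda\|x\|_{p,0}\}\ge0$. Averaging over $i$, we obtain

$$r(\Psi'-\Psi)\le M-\tilde F-\tfrac13V.$$

If $\tilde F\ge M$, the right-hand side is at most $-\frac12(\Psi-M)$. In that case

$$\Psi'-M\le\left(1-\frac1{2r}\right)(\Psi-M).$$

Initially $\Psi=f(0)$. Thus either $\tilde F<M$ at some iteration, or $\Psi\le M+\lambda$ at the end. In both cases the output satisfies $F(\hat x)\le M+\lambda$.

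For $x\ne0$ it follows that $F(\hat x)\le f(x)+(2r+1)\lambda\|x\|_{p,0}$, and $2r+1\le9\kappa$. For $x=0$, (2) holds because the first average is zero.

It remains to bound the running time. We have $r\le3J$, so the number of calls to Theorem 1 is polynomial. Once its support is chosen, $w_i$ can be taken to be an affine function of $(\xi_1,\dots,\xi_r)$ whose coefficients have size polynomial in the original input. With a common denominator, the size of the iterates therefore grows by a polynomial amount per iteration. □

### 3.2. High-dimensional Gaussian designs

Consider the model $Y=XW^*+E$, with $X\in\mathbb R^{n\times d}$ and $W^*\in\mathbb R^{d\times L}$. The rows of $W^*$ are split into $J$ groups of at most $m$ rows each.

**Assumption 1.** *The rows of $X$ are independent $N(0,\Omega)$ vectors with $\Omega\succ0$. The entries of $E$ are independent $N(0,\sigma^2)$ variables, independent of $X$. The fixed matrix $W^*$ satisfies $\|W^*\|_{p,0}\le k$ and $\|W^*\|_\Omega^2\le R$. The matrix $\Omega$ and the numbers $\sigma>0$, $R>0$ and $1\le k\le J$ are known.*

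Set $c=2$ if $\Omega\in\mathcal D$. Otherwise, suppose that we are given $H\in\mathcal D$ with $H\preceq\Omega\preceq\kappa H$, and set $c=9\kappa$. Fix $h\ge\ln(eJ/k)$. For an absolute constant $C_0$, put

$$K=ck,\qquad R_*=C_0\sigma^2\frac{K(mL+h)}n,\qquad R_l=\max(2^{-l}R,R_*).$$

The next scheme follows the pattern of iterative thresholding with approximate projections (Hegde et al., 2015) and decreasing thresholds (Ndaoud, 2020). Its steps are taken in the norm defined by $\Omega$.

**Algorithm 2**

**Initialization:** Set $W^0=0$ and $l=0$.

**While** $R_l>R_*$:

1. Compute, by Theorem 1 or 2, a point $W^{l+1}$ with ratio $c$ for the parameter $\lambda_l=R_l/(6K)$ and the loss
$$q(W)=\|W-W^l\|_\Omega^2-\tfrac2n\langle X^T(Y-XW^l),W-W^l\rangle.$$
2. Increase $l$ by one.

**Output:** $\hat W=W^l$.

**Theorem 3.** *There is an absolute constant $C_0$ such that, under Assumption 1 and for $n\ge C_0ck(m+h)$, with probability at least $1-4e^{-ckh}$,*

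$$\|\hat W\|_{p,0}\le2ck,\qquad\|\hat W-W^*\|_\Omega^2\le C_0\,c\,\sigma^2\,\frac{k(mL+h)}n.$$

*Algorithm 2 performs at most $\max(0,\lceil\log_2(R/R_*)\rceil)$ iterations.*

We need the following lemma, which is proved in Appendix A.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Under the assumptions of Theorem 3 with $C_0$ large enough, with probability at least $1-4e^{-Kh}$, all $U,V\in\mathbb R^{d\times L}$ with $\|U\|_{p,0}\le3K$ satisfy*

$$\langle\Xi(U),V\rangle^2\le C_1\|V\|_\Omega^2\,(\|V\|_{p,0}+K)\,\frac{(m+h)\|U\|_\Omega^2+\sigma^2(mL+h)}n,$$

*where $\Xi(U)=(\Omega-X^TX/n)U+X^TE/n$.*

*Proof of Theorem 3.* On the event of Lemma 2, we show by induction that $\|W^l\|_{p,0}\le2K$ and $\|W^l-W^*\|_\Omega^2\le R_l$. This holds for $l=0$.

Put $U=W^l-W^*$, $V=W^{l+1}-W^*$ and $s=\|W^{l+1}\|_{p,0}$. Expanding $q$ gives

$$q(W^{l+1})-q(W^*)=\|V\|_\Omega^2-2\langle\Xi(U),V\rangle.$$

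Inequality (2) at the point $W^*$ therefore yields

$$\|V\|_\Omega^2+\lambda_ls\le\lambda_lK+2\langle\Xi(U),V\rangle.\tag{6}$$

We have $\|U\|_{p,0}\le3K$ and $\|V\|_{p,0}\le s+K$. The fraction in Lemma 2 is at most $2R_l/(C_0K)=12\lambda_l/C_0$. For $C_0\ge96C_1$, it follows that

$$2\langle\Xi(U),V\rangle\le\tfrac12\|V\|_\Omega^2+\tfrac14\lambda_l(s+2K).$$

Combining this with (6), we obtain $\frac12\|V\|_\Omega^2+\frac34\lambda_ls\le\frac32\lambda_lK$. Hence $s\le2K$ and $\|V\|_\Omega^2\le3\lambda_lK=R_l/2\le R_{l+1}$. This completes the induction. The number of iterations follows from the definition of $R_l$. □

**Remark 3.** For bounded $c$ and $h=\ln(eJ/k)$, the bound has the order of the minimax rate for well-conditioned designs (Lounici et al., 2011). Here $\Omega$ may have an arbitrary graph, and a constant fraction of its eigenvalues may be arbitrarily small. The coefficient 1 of the loss in (2) is what makes (6) possible.

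## 4. Limits of approximation

The lower bounds of this section hold even for the weaker requirement $F(\hat x)\le c\min F$.

**Theorem 4.** *For Stieltjes matrices $Q$, finding $\hat x$ with $F(\hat x)\le c\min F$ is NP-hard for every fixed $1\le c<\sqrt2$. Under the Unique Games Conjecture, it is NP-hard for every fixed $1\le c<2$.*

*Proof.* Minimum vertex cover is NP-hard to approximate within any constant below $\sqrt2$ (Khot et al., 2023). Under the conjecture, the same holds for any constant below 2 (Khot & Regev, 2008).

Take a graph with $J$ vertices, none isolated, with edge set $\mathcal E$ and minimum cover size $\tau$. The group of a vertex $i$ has one variable $x_{i,e}$ for each edge $e$ at $i$. Orient the edges, fix a rational $\delta\in(0,1/2)$, and put

$$f(x)=\sum_{e=(i,j)\in\mathcal E}(x_{i,e}-x_{j,e}-1)^2+\frac{\delta\lambda}{|\mathcal E|}\|x\|_2^2,\qquad\lambda=\frac1{3J}.$$

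The matrix of $f$ is Stieltjes. Using one entry $\pm1$ per edge, placed at a vertex of a minimum cover, shows that $\min F\le\lambda(\tau+\delta)$.

If $F(\hat x)\le c\min F$ with $c<2$, then $F(\hat x)<1$. An edge with no selected end would contribute 1. So the selected groups form a cover, of size at most $c(1+\delta)\tau$. Since $\delta$ can be arbitrarily small, the result follows. □

Thus, on Stieltjes matrices and under the conjecture, passing from individual variables to groups raises the best ratio from 1 to exactly 2.

We next show that the cone $\mathcal D$ determines when a constant ratio is possible. Fix a rational matrix $\Gamma\succeq0$. A *$\Gamma$-loss* is a sum of terms $\zeta^T\Gamma\zeta$. In each term, every entry of $\zeta$ has the form $\alpha x_i+\beta$ with rational $\alpha$ and $\beta$, possibly zero, and no variable occurs twice.

**Theorem 5.** *If $\kappa(\Gamma)<\infty$, then (1) with a $\Gamma$-loss admits a polynomial-time algorithm whose ratio depends only on $\Gamma$. If $\kappa(\Gamma)=\infty$, then for every constant $c\ge1$, finding $\hat x$ with $F(\hat x)\le c\min F$ is NP-hard for $\Gamma$-losses.*

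*Proof.* Two positive semidefinite matrices are within constant factors of each other exactly when they have the same range. Hence $\kappa(\Gamma)<\infty$ if and only if the range of $\Gamma$ is spanned by vectors with at most two nonzero entries.

In that case the vectors can be chosen rational, which gives a rational $H\in\mathcal D$ and a constant $\kappa$ with $H\preceq\Gamma\preceq\kappa H$. Replacing $\Gamma$ by $H$ in every term gives a loss whose matrix $H'$ belongs to $\mathcal D$ and satisfies $H'\preceq Q\preceq\kappa H'$. Theorem 2 applies.

Now let $\kappa(\Gamma)=\infty$. Every subspace is spanned by its nonzero vectors of minimal support. So the range of $\Gamma$ contains a rational vector $a$ with a minimal support $I$, where $|I|\ge3$. By minimality, every vector of the range supported in $I$ is a multiple of $a$. Taking orthogonal complements, the projection of $\ker\Gamma$ on the coordinates $I$ is the hyperplane $\sum_{i\in I}a_i\zeta_i=0$.

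We may suppose $\{1,2,3\}\subseteq I$. Let each of $t_1,t_2,t_3$ be a variable or a constant, and take

$$(\zeta_1,\zeta_2,\zeta_3)=(t_1/a_1,\ t_2/a_2,\ -t_3/a_3).$$

Set the other entries in $I$ to zero, and use new variables outside $I$. The resulting term can be made zero if and only if $t_1+t_2=t_3$.

Consider an instance of set cover with optimum $\tau\ge1$. Give each set $j$ a group of variables $x_{j,e}$, one for each of its elements $e$. By introducing partial sums, express the equations $\sum_{j\ni e}x_{j,e}=1$ through terms of the above kind. Put all auxiliary variables in one extra group. Then $\min F\le\lambda(\tau+1)$, and every $S$ with $f_S=0$ contains a cover.

By Cramer's rule, there is a computable $\gamma>0$ of polynomial size such that every nonzero $f_S$ exceeds $\gamma$. Choose a rational $\lambda>0$ of polynomial size with $\lambda\le\gamma/(cJ)$. If $F(\hat x)\le c\min F$, then $f(\hat x)\le\gamma$, so the support of $\hat x$ contains a cover. Its size is at most $c(\tau+1)\le2c\tau$. Approximating set cover within any constant is NP-hard (Bellare et al., 1993), which completes the proof. □

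## 5. Application to group variable selection in optimal scoring

Let $X\in\mathbb R^{n\times d}$ be a centered data matrix, and let $Y\in\{0,1\}^{n\times C}$ indicate the classes. Let $\Theta_0\in\mathbb R^{C\times L}$, with $L=C-1$, be a score matrix satisfying $\Theta_0^TY^TY\Theta_0=nI_L$. Phan & Le Thi (2019) select features by solving

$$\min_{W\in\mathbb R^{d\times L}}\left\{\frac1{2n}\|Y\Theta_0-XW\|_F^2+\lambda\|W\|_{p,0}\right\},\tag{7}$$

where the groups are the rows of $W$. Put $Q=X^TX/n$ and $B=X^TY\Theta_0/n$. After multiplying by 2, dropping a constant and renaming $\lambda$, the problem becomes

$$\min_W\left\{\operatorname{tr}(W^TQW)-2\operatorname{tr}(B^TW)+\lambda\|W\|_{p,0}\right\}.\tag{8}$$

Theorems 1 and 2 apply to (8), with ratios independent of $L$. Theorem 4 does not, because all responses now share one design. In fact a smaller ratio is possible for each fixed $L$.

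**Proposition 1.** *If $Q$ is Stieltjes, a point with ratio $2-2^{1-L}$ for (8) can be computed by $2^L$ applications of Lemma 1.*

*Proof.* For each diagonal sign matrix $D$ of order $L$, minimize the loss of (8) plus

$$\lambda\|(WD)_+\|_{p,0}+\lambda\|(-WD)_+\|_{p,0}.$$

This is possible by Lemma 1, applied in the variable $WD$. Keep the solution that is best for (8).

The displayed penalty is at least $\lambda\|W\|_{p,0}$. It charges a nonzero row twice only if that row of $WD$ contains both signs. For a uniformly random $D$, this has probability at most $1-2^{1-L}$. Averaging over $D$ gives (2). □

We now determine when (8) can be solved exactly. For a fixed finite set $\mathcal A$ of nonzero rational vectors in $\mathbb R^L$, let $\mathcal P(\mathcal A)$ be the problem (8) in which $Q$ is Stieltjes and each row of $B$ is a nonnegative multiple of an element of $\mathcal A$.

**Theorem 6.** *The problem $\mathcal P(\mathcal A)$ is solvable in polynomial time if the vectors of $\mathcal A$ lie on one line through the origin, or if their pairwise inner products are all nonnegative. In every other case it is NP-hard.*

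*Proof.* Problem (8) amounts to minimizing, over sets $S$ of rows,

$$v(S)=\lambda|S|-\operatorname{tr}(B_S^TQ_{SS}^{-1}B_S).$$

If $\mathcal A$ lies on a line, then $B=ba^T$ and the trace equals $\|a\|_2^2\,b_S^TQ_{SS}^{-1}b_S$. Proposition 1 with $L=1$ solves this case.

Suppose that the inner products are nonnegative. Write $Q=D-N$, with $D$ the diagonal of $Q$ and $N\ge0$. Since $Q_{SS}$ is Stieltjes,

$$Q_{SS}^{-1}=\sum_{t\ge0}(D_{SS}^{-1}N_{SS})^tD_{SS}^{-1}.$$

Thus the trace is a sum of nonnegative weights over the walks contained in $S$. The indicator that $S$ contains a given walk is supermodular. Hence $v$ is submodular and can be minimized in polynomial time.

In the remaining case, the cone generated by $\mathcal A$ contains linearly independent rational vectors $a,a''$ with $\langle a,a''\rangle<0$. Indeed, if an obtuse pair in $\mathcal A$ is collinear, add to one member a small multiple of an element off that line. A rational vector $a'$ of the cone, close to the bisector of $a$ and $a''$, satisfies $\langle a,a'\rangle>0$ and $\langle a',a''\rangle>0$.

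We reduce from maximum cut, at first allowing rows of $B$ anywhere in this cone. Given a graph with edge set $\mathcal E$, replace each edge $e=(i,j)$ by a path $i,e',e'',j$. Let $\nu$ be the number of nodes obtained. For $t\in\{0,1\}^\nu$, put

$$\varphi(t)=\sum_{e=(i,j)\in\mathcal E}\left(\mathbf 1[t_i\ne t_{e'}]+\mathbf 1[t_{e'}\ne t_{e''}]+\mathbf 1[t_{e''}=t_j]\right).$$

The minimum of a summand over $t_{e'},t_{e''}$ is $\mathbf 1[t_i=t_j]$. Hence minimizing $\varphi$ solves maximum cut.

Give the original nodes the direction $a$, the nodes $e'$ the direction $a'$, and the nodes $e''$ the direction $a''$. Write $a_i$ for the direction of node $i$. Expanding the indicators gives

$$\varphi(t)=|\mathcal E|+\sum_ih_it_i-2\sum_{\{i,j\}\text{ adjacent}}\operatorname{sgn}\langle a_i,a_j\rangle\,t_it_j,\qquad|h_i|\le\nu.$$

For a small rational $\varepsilon>0$, choose $B_{i:}$ to be a positive rational multiple of $a_i$ with $\big|\|B_{i:}\|_2^2-1+\varepsilon h_i\big|\le\varepsilon^2$. Let $N_{ij}=1/|\langle B_{i:},B_{j:}\rangle|$ for adjacent nodes, and $N_{ij}=0$ otherwise. Set $Q=I-\varepsilon N$ and $\lambda=1$.

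In what follows, the implied constants depend only on $\mathcal A$. We have $Q_{SS}^{-1}=I+\varepsilon N_{SS}+O(\varepsilon^2\nu^2)$ in operator norm, and so

$$v(S)=\varepsilon\left(\varphi(\mathbf 1_S)-|\mathcal E|\right)+O(\varepsilon^2\nu^3).$$

Take $\varepsilon$ to be a small constant times $\nu^{-3}$. Then $Q$ is Stieltjes and $Q\succeq I/2$. Since $\varphi$ takes integer values, every minimizer of $v$ minimizes $\varphi$.

It remains to make the rows of $B$ multiples of elements of $\mathcal A$. Using fixed decompositions of $a,a',a''$, write $B_{i:}=\sum_w\theta_{iw}w$. Here $w$ runs over a subset of $\mathcal A$, and the $\theta_{iw}$ are bounded below by a positive constant. For each pair $(i,w)$, introduce a new row variable $Z_{iw}$ and add to the loss the term

$$\|Z_{iw}-\eta W_{i:}-\theta_{iw}w/\eta\|_2^2,\qquad\eta>0.$$

The new matrix is Stieltjes. In the new linear term, the row of $W_{i:}$ is zero and the row of $Z_{iw}$ is $\theta_{iw}w/\eta$. Up to a constant, we thus have an instance of $\mathcal P(\mathcal A)$.

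For fixed $W$, the least cost of $Z_{iw}$, including its penalty, is

$$\min\left(1,\ \|\eta W_{i:}+\theta_{iw}w/\eta\|_2^2\right).$$

Comparison with $W=0$ shows that $\|W\|_F=O(\sqrt\nu)$ at every optimum of the new instance. If $\eta$ is a small constant times $1/\nu$, each of these costs therefore equals 1 there. They never exceed 1, so every such $W$ is optimal for the previous instance as well. □

**Corollary 1.** *Restrict (7) to data for which $X^TX$ is Stieltjes. For two classes, it is solvable in polynomial time. For three classes, it is NP-hard, and ratio $3/2$ is attainable in polynomial time.*

*Proof.* The two algorithms are given by Proposition 1. By Theorem 6, (8) is NP-hard for $L=2$ and Stieltjes $Q$. It suffices to realize each such instance as an instance of (7).

Multiplying $B$ by a small rational number, and $\lambda$ by its square, preserves the optimal supports. So we may assume $Q-BB^T\succ0$. In polynomial time we can write $Q-BB^T=\sum_{l=1}^Mz_lz_l^T$ with rational $z_l$. To do so, take an $LDL^T$ factorization, and write each pivot $s/t=st/t^2$ as a sum of squares using the binary expansion of $st$.

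Take $n=18M^2$ observations, in classes of sizes $2M^2$, $8M^2$ and $8M^2$. Let $\Theta_0$ have the rows $(2,2)$, $(\frac12,-1)$ and $(-1,\frac12)$. Then $Y\Theta_0$ is centered and $\Theta_0^TY^TY\Theta_0=nI_2$.

Let $Z$ have the rows $\pm3Mz_l^T$ at $2M$ observations of the first class, and zero rows elsewhere. Then $Y^TZ=0$ and $Z^TZ=n(Q-BB^T)$. The centered matrix $X=Y\Theta_0B^T+Z$ therefore satisfies $X^TX=nQ$ and $X^TY\Theta_0=nB$, as required. □

Rescaling the features to unit variance does not change the optimal supports.

## 6. Conclusion

We have bounded the approximability of $\ell_{p,0}$ regularization with a quadratic loss in terms of the distance of its matrix to the scaled diagonally dominant cone. On the cone the ratio is 2, which is optimal if the Unique Games Conjecture holds and P $\ne$ NP. Given a matrix of the cone at distance $\kappa$, the ratio is $9\kappa$. These algorithms yield group-sparse prediction bounds for Gaussian designs with a known covariance that is close to the cone, even if it is ill-conditioned. In optimal scoring with a Stieltjes Gram matrix, exact selection becomes NP-hard at three classes.

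We have not determined the best ratio when all responses share one design, or whether the linear dependence on $\kappa$ in (2) is necessary. It also remains to treat an unknown covariance in Theorem 3, and to study the algorithms numerically.

## Appendix A. Proof of Lemma 2

We use Gaussian concentration for Lipschitz functions, and the following bounds for an $a\times b$ standard Gaussian matrix (Davidson & Szarek, 2001). Its largest singular value is at most $\sqrt a+\sqrt b+t$. For $a\ge b$, its smallest is at least $\sqrt a-\sqrt b-t$. Each bound fails with probability at most $e^{-t^2/2}$. Below, $C$ denotes absolute constants.

Write $X=G\Omega^{1/2}$ with $G$ standard Gaussian. For a set $A$ of groups, let $\Pi_A$ be the orthogonal projector on the image under $\Omega^{1/2}$ of the vectors supported on $A$. Its rank is at most $m|A|$. We have

$$\sum_Be^{-h|B|}=(1+e^{-h})^J\le e^k\le e^{Kh}.\tag{A.1}$$

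In particular, at most $e^{4Kh}$ sets $A$ satisfy $|A|\le3K$. Apply the singular value bounds with $t^2=12Kh$. With probability at least $1-e^{-Kh}$, all these sets satisfy

$$\|\Pi_A(G^TG/n-I)\Pi_A\|\le C\sqrt{K(m+h)/n}\le1.\tag{A.2}$$

Let $B$ be any set of groups, and put $t_B^2=2(|B|+6K)h$. Let $\Pi'$ project on the range of $(I-\Pi_A)\Pi_B$. Then $G\Pi'$ is independent of $G\Pi_A$. Conditionally on $G\Pi_A$, project the columns of $G\Pi'$ on the range of $G\Pi_A$. In orthonormal bases, this gives a standard Gaussian matrix with at most $3Km$ rows and $m|B|$ columns. Hence

$$\|\Pi_AG^TG\Pi'\|\le\|G\Pi_A\|\left(\sqrt{3Km}+\sqrt{m|B|}+t_B\right),$$

except with probability $e^{-t_B^2/2}$. By (A.1), this holds for all pairs $A,B$ with probability at least $1-e^{-Kh}$.

By (A.2), $\|G\Pi_A\|\le\sqrt{2n}$. Since $\Pi_B=\Pi_A\Pi_B+\Pi'(I-\Pi_A)\Pi_B$, we obtain

$$\|\Pi_A(G^TG/n-I)\Pi_B\|^2\le C(|B|+K)(m+h)/n.\tag{A.3}$$

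Next, with probability at least $1-e^{-n}\ge1-e^{-Kh}$, we have $\|E\|_F^2\le C\sigma^2nL$ and $\|E\|^2\le C\sigma^2(n+L)$. Conditionally on $E$, the function $G\mapsto\|\Pi_BG^TE\|_F$ is $\|E\|$-Lipschitz and has mean at most $\sqrt{m|B|}\,\|E\|_F$. By (A.1), with probability at least $1-e^{-Kh}$ it exceeds its mean by at most $t_B\|E\|$ for every $B$. As $h\le n$, this gives

$$\|\Pi_BG^TE/n\|_F^2\le C\sigma^2(|B|+K)(mL+h)/n.\tag{A.4}$$

Finally, let $A$ and $B$ be the supports of $U$ and $V$. Then

$$\langle\Xi(U),V\rangle=\left\langle\Pi_B(I-G^TG/n)\Pi_A\Omega^{1/2}U+\Pi_BG^TE/n,\ \Omega^{1/2}V\right\rangle.$$

The lemma follows from (A.3), (A.4) and the Cauchy–Schwarz inequality. □
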